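\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fan}{\mathcal{F}}
\newcommand{\ts}{{\tilde\sigma}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\St}{St}

\begin{document}
\title[The optimal number of measurements]{Classifying signals under a finite Abelian group action: the optimal number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a finite Abelian group $G$ act unitarily on $\C^N$. Cahill, Contreras and Contreras Hip separated its orbits with $3N+1$ complex measurements that are Lipschitz on signals of a common support, and $4N$ real bi-Lipschitz measurements are now known to suffice. We prove an exact reduction to Sylow subgroups: for every $m\ge 2N+6$, the orbit space $\C^N/G$ has a bi-Lipschitz embedding in $\R^m$ if and only if the orbits of each Sylow subgroup can be separated by $m$ continuous real invariants. This condition holds if also $m\ge 2N+4+\lfloor 2N_q/(q-1)\rfloor$ for every prime $q$, where $N_q$ is the codimension of the fixed space of the Sylow $q$-subgroup. The estimate is sharp up to an additive constant for infinitely many values of $N_q$. Nothing is assumed about stabilizers, and there is no error term depending on $|G|$. The proofs use localization and surgery, and are not algorithmic.
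\end{abstract}
\maketitle

\section{Introduction}

In many classification problems two signals count as the same when they differ by an element of a group $G$, for instance by a translation. One then looks for a transform that is constant on orbits, tells different orbits apart, and is stable under perturbations. The most basic cost of such a transform is the number of measurements it makes, and that number is the subject of this paper.

For a finite Abelian group acting unitarily on $\C^N$, the main theorem of Cahill, Contreras and Contreras Hip \cite{CCC} gives a separating transform into $\C^{3N+1}$ that obeys a Lipschitz bound for pairs of signals with the same support. They also give a globally Lipschitz one into $\C^{2N+1}$. Later work treats every finite group acting on $\R^d$. Dym and Gortler \cite{DG} showed that $2d+1$ generic members of a suitable separating family suffice. Cahill, Iverson, Mixon and Packer \cite{CIMP} showed that $2d$ generic max filters separate orbits, and Balan and Tsoukanis \cite{BT} proved that such maps are bi-Lipschitz as soon as they separate. In our setting this gives $4N$ real measurements, or somewhat fewer after splitting off the vectors fixed by $G$. These counts come from general position arguments. A different line of work minimizes the distortion instead of the dimension; see \cite{CIM,BDMQV}.

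Here we show that the number of measurements is decided one prime at a time. For every finite Abelian action we construct a bi-Lipschitz transform that uses no more real measurements than the most demanding Sylow subgroup needs on its own, or $2N+6$ if that is larger. Whenever this number exceeds $2N+6$, no continuous separating transform uses fewer. We also bound it by
\[
2N+4+\max\Big\{2,\ \max_q\Big\lfloor \frac{2N_q}{q-1}\Big\rfloor\Big\},
\]
where $N_q\le N$ is the complex codimension of the fixed space of the Sylow $q$-subgroup. Let us put these statements in context.

\begin{itemize}
\item[1)] The bound is at most $4N+4\le 6N+2$, so the main theorem of \cite{CCC} follows, now with a global two-sided Lipschitz estimate. For groups of odd order and $N\ge2$ we need at most $3N+4$ \emph{real} measurements. If every prime factor of $|G|$ exceeds $N$, we need only $2N+6$.

\item[2)] The action is arbitrary. Fixed spaces may be large, and $|G|$ may be arbitrarily large in terms of $N$. The orbit space then has many singular strata, and the main difficulty is to treat all of them without losing dimensions.

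\item[3)] For free actions on the sphere the question is close to the classical embedding problem for lens spaces. There the figure $3N$ for odd order goes back to Sjerve \cite{Sj} and Rees \cite{Re}. Rigdon \cite{Ri} and Williams \cite{Wi} reduced embedding problems for manifolds in the metastable range to the prime $2$; see also Klein \cite{Kl}. We work with singular spaces, and also far below the metastable range, where odd primes matter.

\item[4)] Several ingredients are borrowed. Realizing a homotopy theoretic complement by surgery is the method of Browder, Casson, Haefliger, Sullivan and Wall \cite[Chapter 11]{Wa}. The link between embeddings and desuspensions of the Spanier--Whitehead dual appears in \cite{CW}. We use Zabrodsky's mixing of homotopy types \cite{Za}, and a splitting by power maps in the manner of Holzsager \cite{Ho}. The lower bounds use Wu's cyclic obstructions \cite{Wu}.

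\item[5)] Our transforms are piecewise linear, but the proof only shows that they exist. It gives no useful bound on their distortion or on the cost of evaluating them. We also do not compute the exact optimum for each individual $q$-group.
\end{itemize}

Section 2 fixes notation and states the results. In Section 3 we build the transform from a topological hypothesis, one for each prime, and show that the hypothesis is necessary. In Section 4 we verify it, prove the upper bounds and the Sylow reduction, and specialize to translations. Section 5 contains the lower bounds.

\section{Notation and main results}

Let a finite group $G$ act by linear isometries on a Euclidean space $V$. The quotient metric is
\[
d_G([x],[y])=\min_{g\in G}\|x-gy\|.
\]
A map $\Phi:V\to\R^m$ is a \emph{complete invariant} if $\Phi(x)=\Phi(y)$ holds exactly when $[x]=[y]$. We write $\mu(G)$ for the least $m$ for which a continuous complete invariant exists; it depends on the action. We call $\Phi$ a \emph{stable transform} if it is linear on each of finitely many polyhedral cones covering $V$, and there is $c>0$ such that
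\begin{equation}\label{bilip}
c\,d_G([x],[y])\le\|\Phi(x)-\Phi(y)\|\le d_G([x],[y])\qquad\text{for all }x,y\in V.
\end{equation}
A stable transform is a continuous complete invariant, and it is positively homogeneous of degree one. The result we improve is the following.

\begin{theorem}[\cite{CCC}]
For a finite Abelian group $G$ acting unitarily on $\C^N$ there is a complete invariant $\Phi:\C^N\to\C^{3N+1}$ of linear growth such that $\|\Phi(x)-\Phi(y)\|\le C\,d_G([x],[y])$ whenever $x$ and $y$ have the same support.
\end{theorem}

\subsection{Main results}

For a finite Abelian group $G$ acting on $\C^N$ and a prime $q$, let $G_q$ be the Sylow $q$-subgroup, with the restricted action on $\C^N$. Put
\[
N_q=N-\dim_\C(\C^N)^{G_q},\qquad m(G)=\max\Big\{2N+6,\ \max_q\mu(G_q)\Big\}.
\]

\begin{theorem}\label{main}
Let $G$ be a finite Abelian group acting unitarily on $\C^N$.
\begin{itemize}
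\item[(i)] There is a stable transform $\Phi:\C^N\to\R^{m(G)}$.
\item[(ii)] $m(G)=\max\{2N+6,\mu(G)\}$. Thus, unless $m(G)=2N+6$, no continuous complete invariant has a smaller target than $\Phi$.
\item[(iii)] $m(G)\le 2N+4+\max\big\{2,\ \max_q\lfloor 2N_q/(q-1)\rfloor\big\}$.
\end{itemize}
\end{theorem}

Invariance of domain gives $\mu(G)\ge 2N$, so in the exceptional case of (ii) at most six measurements are lost. A version of (iii) holds without commutativity.

\begin{theorem}\label{general}
Let $G\subset SO(d)$ be a nontrivial finite group, and let $p$ be the least prime dividing $|G|$. There is a stable transform $\R^d\to\R^m$ with
\[
m=d+4+\max\{2,\lfloor d/(p-1)\rfloor\}.
\]
\end{theorem}

This covers all unitary actions, and all orthogonal actions of groups of odd order. Finally, the estimate in (iii) is close to the truth for every value of $N_q$.

\begin{theorem}\label{sharp}
Let $q$ be a prime and $1\le n\le N$. There is an Abelian $q$-group $G$ acting unitarily on $\C^N$ with $N_q=n$ and
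\[
\mu(G)\ge 2N+\frac{2n}{q-1}-4\log_q n-4.
\]
If $n=q^s+1$ with $s\ge1$, every action of $\Z_q$ with $N_q=n$ has $\mu(\Z_q)\ge 2N+2(n-2)/(q-1)$. This is within $8$ of the bound in Theorem \ref{main}(iii).
\end{theorem}

\section{A bi-Lipschitz $G$-invariant transform from local complements}

In this section $V$ is a Euclidean space of dimension $d\ge1$, the group $G\subset SO(V)$ is finite, and $X=V/G$. We fix $k\ge6$ and put $m=d+k$. If $X$ were embedded in $\R^m$, Alexander duality would prescribe the homology of its complement near each point. We show that $X$ embeds as soon as this homology can be realized, at each prime, by a compatible system of simply connected spaces.

We abbreviate piecewise linear to PL. We write $\Z_{(q)}$ for the integers localized at $q$, $\widetilde C_*$ for reduced chains, and $U^+$ for the one-point compactification of $U$.

\subsection{Coloured Fans and Complement Diagrams}

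A \emph{coloured fan} is a complete simplicial fan $\Fan$ in $V$, permuted by $G$, with a $G$-invariant colouring of its rays by $1,\dots,d$ such that the rays of each cone have distinct colours. One always exists: take the barycentric subdivision of the boundary of an invariant polytope with $0$ in its interior, and colour barycentres by dimension. An element of $G$ that preserves a cone of $\Fan$ fixes it pointwise.

Fix a coloured fan, and let $P=\Fan/G$ be the poset of orbits of cones. Its least element is $0$. For $\sigma\in P$ let $\col\sigma$ be its set of colours, and let $j(\sigma)=d-|\col\sigma|$ be its codimension. Every subset of $\col\tau$ is the colour set of exactly one $\sigma\le\tau$. We say that $\tau$ \emph{covers} $\sigma$ if $\tau>\sigma$ and $j(\tau)=j(\sigma)-1$.

We give $X$ a polyhedral structure as follows. For a nonzero cone $\ts$ with orbit $\sigma$, let $b(\ts)$ be the sum of the unit vectors on its rays. Let $\lambda:V\to\R^{P\setminus\{0\}}$ send $b(\ts)$ to the basis vector indexed by $\sigma$, and be linear on each cone of the resulting barycentric subdivision. A chain of cones is determined by its largest member and its colour sets. Hence two chains with the same image in $P$ differ by an element of $G$, and $\lambda$ is a complete invariant. It identifies $X$ with the infinite cone over the order complex $|P_{>0}|$.

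The elements of $P$ are also the open cells of a cell decomposition of $X$. Let $U_\sigma$ be the union of the cells $\tau\ge\sigma$, an open subset of $X$. Distinct cones in one orbit have the same colours, so their open stars are disjoint. Therefore
\[
U_\sigma=\St(\ts)/G_\ts ,
\]
where $\St(\ts)$ is the open star of a representative $\ts$ and $G_\ts$ is its stabilizer. The set $\St(\ts)$ is star-shaped about any relative interior point of $\ts$. So it is homeomorphic to $\R^d$, and $U_\sigma$ is contractible.

A \emph{diagram} $A$ on $P$ consists of objects $A(\sigma)$ with compatible maps $A(\tau)\to A(\sigma)$ for $\tau\ge\sigma$. Two diagrams of chain complexes are \emph{equivalent}, written $\simeq$, if they are joined by a zigzag of natural maps that are quasi-isomorphisms at each $\sigma$. Cellular and singular chains of a cellular diagram are equivalent, and we use them interchangeably.

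Let $\Delta_P(\sigma)$ be the reduced cellular cochain complex of $U_\sigma^+$, with the $i$-cochains placed in homological degree $m-1-i$. It has basis $\{\tau:\tau\ge\sigma\}$, with $\tau$ in degree $k-1+j(\tau)$. The differential of $\tau$ is the sum of the elements covering $\tau$, with signs $\pm1$. The inclusions make $\Delta_P$ a diagram. Define $\Delta_\Fan$ in the same way for the trivial group. Then $\Delta_P(0)=\Delta_\Fan(0)^G$, and summation over $G/G_\ts$ gives an isomorphism
\begin{equation}\label{inv}
\Delta_\Fan(\ts)^{G_\ts}\cong\Delta_P(\sigma).
\end{equation}

\begin{definition}
A \emph{complement diagram at $q$}, of codimension $k$, is a diagram $Y$ of simply connected spaces on $P$ such that $\widetilde C_*(Y;\Z_{(q)})\simeq\Delta_P\otimes\Z_{(q)}$.
\end{definition}

\begin{lemma}\label{constant}
The maps $V^+\to X^+\to U_\sigma^+$ induce isomorphisms in cohomology with coefficients in $\Z[1/|G|]$. Hence $\Delta_P\otimes\Z[1/|G|]$ is equivalent to the constant diagram $\Z[1/|G|]$ in degree $k-1$.
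\end{lemma}

\begin{proof}
Since $\St(\ts)\cong\R^d$, evaluation on the fundamental class of $V$ is a quasi-isomorphism from $\Delta_\Fan(\ts)$ to $\Z$ in degree $k-1$. It is $G_\ts$-invariant because $G$ preserves orientation. Taking invariants is exact once $|G|$ is inverted. Under \eqref{inv}, the map in the statement is this evaluation multiplied by $[G:G_\ts]$.
\end{proof}

\subsection{From Measurements to Diagrams}

We use Bryant's theorem \cite{Br}: a topological embedding of a $d$-dimensional polyhedron in $\R^m$, with $m-d\ge3$, can be approximated by PL embeddings.

\begin{proposition}\label{necessary}
If there is a continuous complete invariant $V\to\R^m$, then $P$ has a complement diagram of codimension $k$ at every prime.
\end{proposition}

\begin{proof}
The invariant embeds a compact conical neighbourhood of the vertex of $X$ in $\R^m$. By Bryant's theorem this neighbourhood also has a PL embedding, which we translate so that the vertex goes to $0$. A PL map is conical near the vertex. Extending it homogeneously, we realize $X$ as a closed subpolyhedron of $\R^m$.

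Triangulate $\R^m$ with $X$ as a full subcomplex. Let $O$ be the union of the open stars of the vertices of $X$, and let $r:O\to X$ be the retraction that discards the other barycentric coordinates and renormalizes. The map $r$ is constant on the segment from $x$ to $r(x)$. So the open set $O_\sigma=r^{-1}(U_\sigma)$ deformation retracts onto $U_\sigma$ and is contractible. Put $Y(\sigma)=O_\sigma\setminus X=O_\sigma\setminus U_\sigma$. This space is simply connected by general position.

Poincar\'e duality identifies the chains of an open subset of $\R^m$ with its compactly supported cochains $C_c^{m-*}$, naturally under inclusions. There is also a natural exact triangle $C_c^*(Y(\sigma))\to C_c^*(O_\sigma)\to C_c^*(U_\sigma)$. Hence, as diagrams,
\[
\widetilde C_*(Y(\sigma))\simeq C_{*+1}(O_\sigma,Y(\sigma))\simeq C_c^{m-1-*}(U_\sigma)\simeq\Delta_P(\sigma).\qedhere
\]
\end{proof}

\subsection{The Transform $\Phi$}

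The converse holds with no loss of dimension.

\begin{proposition}\label{sufficient}
Suppose that $P$ has a complement diagram of codimension $k\ge6$ at every prime dividing $|G|$. Then there is a stable transform $\Phi:V\to\R^{d+k}$.
\end{proposition}

We assume this hypothesis for the rest of the section. We first combine the primes, then build a system of homotopy discs, and then replace these by PL balls.

\begin{lemma}\label{mix}
There is a single diagram $Y$ that is a complement diagram at every prime, and for which each $\bigoplus_iH_i(Y(\sigma);\Z)$ is finitely generated.
\end{lemma}

\begin{proof}
For $q$ dividing $|G|$ let $Y_q$ be a complement diagram at $q$. Applying a functorial localization \cite{BK}, we may assume that its spaces are $q$-local. Let $R$ be the rationalization of $S^{k-1}$, and let $S$ be the localization of $S^{k-1}$ that inverts $|G|$. By Lemma \ref{constant}, $Y_q(0)$ has the rational homology of $S^{k-1}$, and all the maps $Y_q(\sigma)\to Y_q(0)$ are rational equivalences. Choose a rational equivalence $Y_q(0)\to R$. Define $Y(\sigma)$ as the homotopy fibre product over $R$ of $S$ and the finitely many spaces $Y_q(\sigma)$.

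The homotopy fibre of $Y_q(\sigma)\to R$ has $q$-primary torsion homotopy groups. That of $S\to R$ has torsion homotopy groups with all orders prime to $|G|$. These fibres are simply connected, since $\pi_2R=0$. The fibre of the projection from $Y(\sigma)$ to one factor is the product of the other fibres. So $Y(\sigma)$ is simply connected, $Y\to Y_q$ is an isomorphism on $\Z_{(q)}$-homology, and $Y\to S$ is an isomorphism on $\Z[1/|G|]$-homology. With Lemma \ref{constant}, this shows that $Y$ is a complement diagram at every prime.

The total homology of $Y(\sigma)$ becomes finitely generated over each of the finitely many rings just used. Choose finitely many integral classes that generate it over all of them. The quotient by these classes vanishes at every prime, so it is zero.
\end{proof}

We now construct finite CW complexes $C(\sigma)\subset\partial Z(\sigma)\subset Z(\sigma)$ and compatible weak equivalences $C(\sigma)\to Y(\sigma)$, by induction on $j(\sigma)$. Write $C({>}\sigma)=\bigcup_{\tau>\sigma}C(\tau)$, and use the same notation for other families. By Lemma \ref{mix}, $Y(\sigma)$ is weakly equivalent to a finite complex. A mapping cylinder therefore factors $C({>}\sigma)\to Y(\sigma)$ as an inclusion into a finite complex $C(\sigma)$, followed by a weak equivalence. Put
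\[
\partial Z(\sigma)=C(\sigma)\cup_{C({>}\sigma)}Z({>}\sigma),\qquad Z(\sigma)=\text{the cone on }\partial Z(\sigma).
\]
Give the label $\sigma$ to the cells added at this step. Then $Z(\sigma)$ consists of the cells of $Z(0)$ with labels $\ge\sigma$, and $C(\sigma)=Z(\sigma)\cap C(0)$.

\begin{lemma}\label{discs}
Let $n=k+j(\sigma)$. Then $\partial Z(\sigma)$ is homotopy equivalent to $S^{n-1}$. If $\tau$ covers $\sigma$, the boundary map
\[
H_n(Z(\sigma),\partial Z(\sigma))\to H_{n-1}(Z(\tau),\partial Z(\tau))
\]
is an isomorphism.
\end{lemma}

\begin{proof}
Let $B(\sigma)$ be the cellular chain complex of the pair $(Z(\sigma),C(\sigma))$. Since $Z(\sigma)$ is contractible, $B\otimes\Z_{(q)}$ is equivalent to $\Delta_P\otimes\Z_{(q)}$ shifted up by one, for every prime $q$. Both diagrams are free on labelled generators, so they are bounded complexes of projective diagrams. They are therefore chain homotopy equivalent through natural maps and homotopies. Such maps preserve the span of the generators with labels in any upward closed subset of $P$. So the corresponding subquotients have the same homology.

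For $\Delta_P$, the subquotient with label $\sigma$ is $\Z$ in degree $n-1$, and the subquotient with labels $\sigma,\tau$ is acyclic. As $q$ is arbitrary and $B$ is finitely generated, $H_*(Z(\sigma),\partial Z(\sigma))$ is $\Z$ in degree $n$, and the boundary map is an isomorphism. Thus $\partial Z(\sigma)$ has the homology of $S^{n-1}$. It is obtained from the simply connected complex $C(\sigma)$ by successively attaching cones on connected subcomplexes, so it is simply connected.
\end{proof}

We recall the $\pi$--$\pi$ theorem in the form we need.

\begin{theorem}[{\cite[Theorem 3.3]{Wa}}]\label{pipi}
Let $g:(M;M_0,M_1)\to(Z;Z_0,Z_1)$ be a map of degree one from a compact, stably framed PL manifold triad to a simple Poincar\'e triad, of dimension at least $6$. Suppose that $g$ is a simple homotopy equivalence of pairs on $(M_1,\partial M_1)$, and that $Z$ and $Z_0$ are simply connected. Then $g$ is framed bordant to a homotopy equivalence of triads, through a bordism that is a product on $M_1$.
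\end{theorem}

\begin{lemma}\label{balls}
There is a PL ball $M(0)$ of dimension $m$ containing PL balls $M(\sigma)$ of dimension $k+j(\sigma)$, for $\sigma\in P$. Their interiors are pairwise disjoint, and $M(\tau)\subset\partial M(\sigma)$ whenever $\tau>\sigma$.
\end{lemma}

\begin{proof}
Write $Z=Z(0)$ and $\partial_0Z=C(0)$. For $1\le i\le d$ let $\partial_iZ$ be the union of the $Z(\sigma)$ with $i\in\col\sigma$. These $d+1$ faces cover $\partial Z$. For $\alpha\subset\{1,\dots,d\}$, the intersection $\bigcap_{i\in\alpha}\partial_iZ$ is the disjoint union of the $Z(\sigma)$ with $\col\sigma=\alpha$.

\emph{Step 1: a framed manifold with faces.} Let
\[
Z'=\{(z,t)\in Z\times[0,1]^{\{0,\dots,d\}}:\ t_i>0\Rightarrow z\in\partial_iZ\},
\]
and let $\partial Z'$ be the subset where $\max_it_i=1$. Over each open cell, the projections $Z'\to Z$ and $\partial Z'\to\partial Z$ are products with contractible fibre. So they are homotopy equivalences. By Lemma \ref{discs} there is a homotopy equivalence $(g,t):(D^m,S^{m-1})\to(Z',\partial Z')$.

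Choose PL functions $u_i$ on $D^m$ with $|u_i-t_i|<1/4$. Choose $c_i\in(1/4,3/4)$ generically, so that for every set $\alpha$ of indices the map $(u_i)_{i\in\alpha}$ is a product projection over a neighbourhood of $(c_i)_{i\in\alpha}$. Put
\[
M=\{u_i\le c_i\text{ for all }i\},\qquad\partial_iM=M\cap\{u_i=c_i\}.
\]
Then $M$ is a compact PL manifold in the interior of $D^m$, whose faces $\partial_iM$ meet locally like the faces of an orthant. It is framed, and its faces and their intersections inherit stable framings. Since $u_i\ge c_i$ implies $t_i>0$, the map $g$ sends $\partial_iM$ into $\partial_iZ$ and $D^m\setminus M$ into $\partial Z$. By excision, $g:(M,\partial M)\to(Z,\partial Z)$ has degree $\pm1$.

Let $M(\sigma)$ be the part of $\bigcap_{i\in\col\sigma}\partial_iM$ that maps into $Z(\sigma)$, and let $M_0(\sigma)=M(\sigma)\cap\partial_0M$. Thus $M(0)=M$, and $M(\sigma)$ is a compact manifold of dimension $k+j(\sigma)$ with boundary $M_0(\sigma)\cup M({>}\sigma)$. The interiors of these manifolds are disjoint. By Lemma \ref{discs}, the degrees of the maps $(M(\sigma),\partial M(\sigma))\to(Z(\sigma),\partial Z(\sigma))$ agree up to sign. So they are all $\pm1$.

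\emph{Step 2: surgery on one face.} Taking the elements $\sigma$ in order of nondecreasing $j(\sigma)$, we arrange that $M(\sigma)\to Z(\sigma)$ and $M_0(\sigma)\to C(\sigma)$ are homotopy equivalences. Suppose this holds for all earlier elements. By the gluing lemma,
\[
(M({>}\sigma),M_0({>}\sigma))\to(Z({>}\sigma),C({>}\sigma))
\]
is a homotopy equivalence of pairs. It is simple by the sum formula for Whitehead torsion, because it is glued from equivalences of simply connected pieces. Its source is a manifold with boundary, so its target is a simple Poincar\'e pair.

The homotopy sphere $\partial Z(\sigma)=C(\sigma)\cup Z({>}\sigma)$ satisfies Poincar\'e duality with respect to $g_*[\partial M(\sigma)]$. By the five lemma, $(C(\sigma),C({>}\sigma))$ satisfies integral duality with respect to $g_*[M_0(\sigma)]$. This suffices, since $C(\sigma)$ is simply connected. Hence $(Z(\sigma);C(\sigma),Z({>}\sigma))$ is a simple Poincar\'e triad of dimension $k+j(\sigma)\ge6$. Theorem \ref{pipi} gives a framed bordism $W$ over this triad, from $M(\sigma)$ to a manifold $M'(\sigma)$ with the desired property. It is a product on $M({>}\sigma)$.

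\emph{Step 3: inserting the bordism.} If $\sigma=0$, replace $M$ by $M'(0)$. Otherwise let $\alpha=\col\sigma$ and
\[
Q=\Big\{s\in[0,\infty)^\alpha:\sum s_i\le1\Big\},\qquad Q_1=\Big\{s\in Q:\sum s_i=1\Big\}.
\]
Iterated collars give a neighbourhood $M(\sigma)\times Q$ of $M(\sigma)$ in $M$. In it, $\partial_iM$ is given by $s_i=0$ for $i\in\alpha$, and the other faces are products. After a face-preserving homotopy, $g$ and the framing do not depend on $s$ there. Replace this neighbourhood by
\[
(W\times Q_1)\cup_{M'(\sigma)\times Q_1}(M'(\sigma)\times Q),
\]
attached along $M(\sigma)\times Q_1$. On the new piece, define the face $\partial_i$ by $s_i=0$ if $i\in\alpha$, and by the corresponding faces of $W$ and $M'(\sigma)$ otherwise. Extend $g$ and the framing by those of $W$.

The result is again a stably framed manifold with faces mapping to $Z$, and $M'(\sigma)$ has replaced $M(\sigma)$. The degrees are still $\pm1$, since they agree up to sign with the degree on $M'(\sigma)$. An earlier element $\tau$ does not satisfy $\tau\le\sigma$. So $M(\tau)$ meets the old neighbourhood only within $M({>}\sigma)\times Q$, where $W$ is a product. Hence $M(\tau)$, $M_0(\tau)$ and their maps are unchanged up to homeomorphism and homotopy. This completes the induction.

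At the end each $M(\sigma)$ is contractible, has dimension at least $6$, and has boundary homotopy equivalent to the simply connected space $\partial Z(\sigma)$. By the PL $h$-cobordism theorem \cite[Chapter 6]{RS}, it is a PL ball.
\end{proof}

\noindent\textit{Proof of Proposition \ref{sufficient}.}
We construct compatible PL embeddings $|P_{\ge\sigma}|\to M(\sigma)$ that send $|P_{\ge\sigma}|\setminus|P_{>\sigma}|$ into the interior of $M(\sigma)$, by induction on $j(\sigma)$. The maps for $\tau>\sigma$ combine to a PL map $|P_{>\sigma}|\to\partial M(\sigma)$. It is injective, because the sets $|P_{\ge\tau}|\setminus|P_{>\tau}|$ partition its domain and the interiors of the balls are disjoint. Now $|P_{\ge\sigma}|$ is the cone on $|P_{>\sigma}|$, and the ball $M(\sigma)$ is a cone on its boundary. So the embedding extends by coning.

For $\sigma=0$ we obtain a PL embedding of $|P_{>0}|$ in $\partial M(0)\cong\partial[-1,1]^m$. Extend it homogeneously to $X$ and compose with $\lambda$. This gives a continuous complete invariant $\Phi:V\to\R^m$ that is linear on each of finitely many cones.

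Such a map is known to be bi-Lipschitz; see \cite[Lemma 3.4]{SDDA} and \cite[Theorem 1.2]{Ts}. We recall the reason. The functions $\|\Phi(x)-\Phi(y)\|_1$ and $\min_g\|x-gy\|_1$ are nonnegative and have the same zeros. Both are linear on each cone of some finite simplicial fan in $V\times V$. Comparing them on the finitely many rays shows that each is at most a constant times the other. Rescaling $\Phi$ gives \eqref{bilip}. \qed

\section{Complement Diagrams for Finite Group Actions}

We give two sources of complement diagrams. The first works for every finite group. The second transfers diagrams between Abelian groups with the same Sylow subgroup.

\subsection{Diagrams of Small Codimension}

We keep the notation of Section 3, and use the following description of the Goodwillie tower of $\Sigma^\infty\Omega^\infty$.

\begin{theorem}[{\cite[Corollary 1.3]{AK}, \cite[Section 6.2]{Ku}}]\label{tower}
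For a $0$-connected spectrum $A$, the spectrum $\Sigma^\infty\Omega^\infty A$ is the homotopy limit of a tower that is natural in $A$. The map to the first stage is the evaluation $\Sigma^\infty\Omega^\infty A\to A$, and the $i$-th fibre is $(A^{\wedge i})_{h\Sigma_i}$.
\end{theorem}

\begin{proposition}\label{desuspend}
Let $q$ be a prime, and let $k\ge6$ satisfy $k\ge\lfloor d/(q-1)\rfloor+4$. Then $P$ has a complement diagram of codimension $k$ at $q$.
\end{proposition}

\begin{proof}
Put $\Lambda=\Z_{(q)}$ and $a=k-3\ge3$. The hypothesis gives $(q-1)a\ge d+1$, that is,
\begin{equation}\label{range}
qa+1\ge m-1 .
\end{equation}
In Steps 1 and 2 we work with homotopy coherent diagrams of based spaces and spectra. These can be replaced by strictly commuting diagrams \cite[Proposition 4.2.4.4]{Lu}.

\emph{Step 1: a diagram of spectra.} Let $\mathbb S^n$ be the $q$-local $n$-sphere spectrum, and let $F$ denote function spectra. The diagram $E(\sigma)=F(U_\sigma^+,\mathbb S^{m-1})$ has chains equivalent to $\Delta_P\otimes\Lambda$. Let $K_\sigma$ be the mapping cone of $V^+\to U_\sigma^+$. It is a finite complex of dimension $d+1$, and it is rationally acyclic by Lemma \ref{constant}. Hence
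\[
A(\sigma)=F(K_\sigma,\mathbb S^{a+d+1})
\]
is $(a-1)$-connected, and its homotopy groups are finite $q$-groups. The cofibre sequence $U_\sigma^+\to K_\sigma\to S^{d+1}$ gives a cofibre sequence of diagrams
\begin{equation}\label{cofibre}
\mathbb S^a\to A\to\Sigma^{-1}E,
\end{equation}
whose first term is constant.

\emph{Step 2: a diagram of spaces, correct in a range.} Let $\Omega=\Sigma\Omega^\infty A$. Evaluation gives a cofibre sequence
\begin{equation}\label{eval}
\Sigma^\infty\Omega\to\Sigma A\to J,
\end{equation}
in which all homology groups are finite $q$-groups. Let $t$ be an integer that generates $\F_q^\times$. Multiplication by $t$ on $A$ induces self-maps $\psi$ of $\Omega$ and of the sequence \eqref{eval}. Put
\[
f(z)=\prod_{i=2}^{q-1}(z-t^i),
\]
with $f=1$ if $q=2$. Then $f(t)$ is prime to $q$, so $f(\psi)$ is an equivalence on $\Sigma A$.

For $2\le i<q$, the mod $q$ homology of $(A^{\wedge i})_{h\Sigma_i}$ is a quotient of $H_*(A;\F_q)^{\otimes i}$. There $\psi$ acts as $t^i$, and $f(\psi)$ acts as zero. The fibres with $i\ge q$ in Theorem \ref{tower} are $(qa-1)$-connected. Since $J$ is the double suspension of the fibre of $\Sigma^\infty\Omega^\infty A\to A$, it follows that $f(\psi)$ is nilpotent on $H_n(J(\sigma);\F_q)$ for $n\le qa+1$.

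As $\Omega$ is a suspension, we can use the suspension coordinate to form the self-maps $\psi-t^i$ of the diagram $\Omega$. Their composite stabilizes to $f(\psi)$. Let $\Omega_\infty$ be its mapping telescope. Taking telescopes in \eqref{eval} gives a cofibre sequence
\[
\Sigma^\infty\Omega_\infty\to\Sigma A\to J_\infty,
\]
whose first map extends the first map of \eqref{eval}. Each homology group of $J_\infty(\sigma)$ is the direct limit of a finite $q$-group under an endomorphism, so it is a finite $q$-group. The mod $q$ homology vanishes in degrees $\le qa+1$. Hence so does the integral homology.

The first map of \eqref{cofibre} gives $S^a\to\Omega^\infty A$, and thus $S^{a+1}\to\Omega\to\Omega_\infty$. Let $Y$ be the homotopy cofibre of this composite, a diagram of $2$-connected based spaces. By \eqref{cofibre} we obtain a map $(\Sigma^\infty Y)_{(q)}\to E$ with cofibre $J_\infty$. Pass to chains and use \eqref{range}. We get a diagram $\Delta'\simeq\Delta_P\otimes\Lambda$ and a natural chain map
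\[
\varphi:\widetilde C_*(Y;\Lambda)\to\Delta'
\]
whose mapping cone, at each $\sigma$, has no homology in degrees $\le m-1$.

\emph{Step 3: removing the excess homology.} We build a based CW complex with one cell of dimension $k-1+j(\sigma)$ for each $\sigma\in P$. The base point and the cells indexed by $\tau\ge\sigma$ will form a subcomplex $T(\sigma)$. We also build compatible maps $T(\sigma)\to Y(\sigma)$ such that $\widetilde C_*(T(\sigma);\Lambda)\to\Delta'(\sigma)$ is a quasi-isomorphism. Then $T$ is the required diagram.

Suppose this has been done for all $\tau>\sigma$, with $T({>}\sigma)$ a point if $\sigma$ is maximal. Put $n=k-1+j(\sigma)\le m-1$, and let $L$ be the mapping cone of $\widetilde C_*(T({>}\sigma);\Lambda)\to\Delta'(\sigma)$. Both $T$ and $\Delta_P$ are built freely from labelled cells, so their homotopy colimits over $P_{>\sigma}$ are the actual unions. By the inductive hypothesis, $L$ is therefore quasi-isomorphic to
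\[
\Big(\Delta_P(\sigma)\Big/\sum_{\tau>\sigma}\Delta_P(\tau)\Big)\otimes\Lambda ,
\]
which is $\Lambda$ in degree $n$.

Regard $T({>}\sigma)\to Y(\sigma)$ as a pair, using a mapping cylinder. The map from its relative chains to $L$ has the same mapping cone as $\varphi(\sigma)$. So $H_i(Y(\sigma),T({>}\sigma);\Lambda)$ vanishes for $i<n$, and maps onto $H_n(L)=\Lambda$ for $i=n$. Both spaces are $2$-connected, and the $q$-local relative Hurewicz theorem identifies the group for $i=n$ with $\pi_n(Y(\sigma),T({>}\sigma))\otimes\Lambda$. Since $\Lambda$ is a local ring, some element of $\pi_n(Y(\sigma),T({>}\sigma))$ maps to a generator of $H_n(L)$. Use it to attach an $n$-cell to $T({>}\sigma)$ and to extend the map to $Y(\sigma)$. The new mapping cone is acyclic, as required.
\end{proof}

\noindent\textit{Proof of Theorem \ref{general}.}
Take any coloured fan and $k=4+\max\{2,\lfloor d/(p-1)\rfloor\}$. Proposition \ref{desuspend} applies to every prime dividing $|G|$. Now use Proposition \ref{sufficient}. \qed

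\subsection{Reduction to Sylow Subgroups}

Let $G$ be Abelian and $V=\C^N$, so that $d=2N$. We replace $G$ by its image in $U(N)$ and choose coordinates in which it is diagonal. Divide $\C$ into $4|G|$ equal sectors, and colour the rays alternately with two colours. Let $\Fan$ be the product of $N$ such fans, using different colours for different coordinates. It is a coloured fan for every group of diagonal matrices whose entries are $|G|$-th roots of unity.

\begin{lemma}\label{transfer}
Let $H\subset\Gamma$ be two such groups, with $[\Gamma:H]$ prime to $q$. A complement diagram at $q$ on $\Fan/\Gamma$ pulls back, along $\pi:\Fan/H\to\Fan/\Gamma$, to a complement diagram at $q$ on $\Fan/H$ of the same codimension.
\end{lemma}

\begin{proof}
Summation over $\Gamma/H$ is a chain map $\Delta_\Fan(0)^H\to\Delta_\Fan(0)^\Gamma$. It restricts to natural maps $\Delta_{\Fan/H}(\sigma)\to\Delta_{\Fan/\Gamma}(\pi\sigma)$. It suffices to show that these are quasi-isomorphisms over $\Z_{(q)}$.

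Put $B=\Delta_\Fan(\ts)^{H_\ts}\otimes\Z_{(q)}$ and $K=\Gamma_\ts/H_\ts$. The group $K$ embeds in $\Gamma/H$, so its order is prime to $q$. Under \eqref{inv}, our map is summation over $K$, from $B$ to $B^K$.

The homology of $B$ is the compactly supported cohomology of $\St(\ts)/H_\ts$. The set $\St(\ts)$ is a product, with a factor $\C$ for each coordinate that vanishes on $\ts$ and an open sector for each other coordinate. The group $\Gamma_\ts$ fixes $\ts$ pointwise, so it lies in the torus that rotates the factors $\C$. This torus is connected and commutes with $H_\ts$. Hence $K$ acts trivially on $H_*(B)$. Consequently $H_*(B^K)=H_*(B)^K=H_*(B)$, and our map induces multiplication by the unit $|K|$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{main}.}
(i) Put $m=m(G)$ and $k=m-2N\ge6$. Fix a prime $q$ dividing $|G|$, and let $n=|G|/|G_q|$. Let $\Gamma$ be generated by $G_q$ and all diagonal matrices whose entries are $n$-th roots of unity. Then $\Gamma$ contains $G$ with index prime to $q$.

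Consider the power map $w(x)=(x_1^n,\dots,x_N^n)$. The map $g\mapsto g^n$ is an automorphism of $G_q$. So $w(x)$ and $w(y)$ lie in the same $G_q$-orbit exactly when $x$ and $y$ lie in the same $\Gamma$-orbit. Since $m\ge\mu(G_q)$, the group $G_q$ has a continuous complete invariant with values in $\R^m$. Composing it with $w$ gives one for $\Gamma$. By Proposition \ref{necessary} and Lemma \ref{transfer}, $\Fan/G$ has a complement diagram of codimension $k$ at $q$. This holds for every $q$ dividing $|G|$, so Proposition \ref{sufficient} gives $\Phi$.

(ii) Let $m'=\max\{2N+6,\mu(G)\}$. By (i), $m'\le m(G)$. Conversely, by Proposition \ref{necessary}, $\Fan/G$ has a complement diagram of codimension $m'-2N$ at any prime $q$. By Lemma \ref{transfer}, so does $\Fan/G_q$. No other prime divides $|G_q|$, so Proposition \ref{sufficient} gives $\mu(G_q)\le m'$. Hence $m(G)\le m'$.

(iii) If $N_q=0$ then $\mu(G_q)=2N$. Otherwise apply Theorem \ref{general} to the action of $G_q$ on the orthogonal complement of its fixed space, which has real dimension $2N_q$. Appending the $2N-2N_q$ real coordinates of the fixed space gives
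\[
\mu(G_q)\le 2N+4+\max\{2,\lfloor 2N_q/(q-1)\rfloor\}.
\]
Taking the maximum over $q$ completes the proof. \qed

\subsection{The Case of Translations}

Let $G$ have order $N\ge2$ and act by translation on the space $\C^N$ of functions on $G$. Cyclic groups give periodic signals, and products of two cyclic groups give images. The functions fixed by $G_q$ are those constant on its cosets, so $N_q=N-N/|G_q|$.

\begin{corollary}\label{translations}
The translation action has a stable transform into $\R^m$, where
\begin{itemize}
\item[(a)] $m=3N+4$ if $N$ is not divisible by $4$;
\item[(b)] $m=2N+6$ if $N$ is prime;
\item[(c)] $m=2N+2\sqrt N+6$ if $G=\Z_p\times\Z_p$ with $p$ prime.
\end{itemize}
\end{corollary}

\begin{proof}
In (a) we have $2N_2\le N$, and $2N_q/(q-1)\le N$ for odd $q$. In (b) and (c) the only nonzero value of $2N_q/(q-1)$ is $2$ and $2p+2$, respectively. Apply Theorem \ref{main}.
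\end{proof}

\section{Obstructions to Using Fewer Measurements}

The bounds of this section apply to all continuous complete invariants. They come from the classical obstruction attached to a cyclic group of prime order \cite{Wu}.

\begin{proposition}\label{lower}
Let $G=\Z_q^r$ act unitarily on $\C^N=\C^{n_0}\oplus\dots\oplus\C^{n_r}$. Suppose that, for $1\le b\le r$, the $b$-th factor has no nonzero fixed vector in $\C^{n_b}$ and acts trivially on the other summands. Let $i_1,\dots,i_r\ge0$ satisfy
\[
(q-1)i_b<n_b,\qquad\binom{n_b+i_b-1}{i_b}\not\equiv0\pmod q .
\]
Then $\mu(G)\ge 2N+2(i_1+\dots+i_r)$.
\end{proposition}

\begin{proof}
We use cohomology with coefficients in $\F_q$. A continuous complete invariant with values in $\R^m$ gives a continuous injection $h:M\to\R^m$ of the manifold
\[
M=\C^{n_0}\times\prod_{b=1}^r(\C^{n_b}\setminus\{0\})/\Z_q .
\]
The $b$-th factor is homotopy equivalent to a lens space. Let $x_b$ be the Chern class of the line bundle on it given by a nontrivial character, so that $x_b^{n_b-1}\ne0$. The tangent bundle $TM$ is a sum of complex line bundles. Of these, $n_0$ are trivial, and for each $b\ge1$ there are $n_b$ with Chern class $c\,x_b$ for some $c\in\F_q^\times$.

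Let another copy of $\Z_q$ permute cyclically the coordinates of $W=\{v\in\R^q:\sum v_l=0\}$. A unit vector of $T_zM\otimes W$ is a tuple $(v_1,\dots,v_q)$ of tangent vectors that are not all equal. For a small enough continuous function $\epsilon>0$ on $M$, the points $h(\exp_z(\epsilon(z)v_l))$ are then not all equal. Subtracting their mean gives a nowhere zero equivariant map from the sphere bundle of $TM\otimes W$ to $W^{\oplus m}$. Let $e$ be the Euler class of $W$ over $B\Z_q$. By the Gysin sequence,
\[
e^m=e(TM\otimes W)\,\xi\qquad\text{for some }\xi\in H^*(M)\otimes H^*(B\Z_q).
\]

Let $y\in H^2(B\Z_q)$ be the Chern class of a nontrivial character. It is not a zero divisor. Since $W\otimes\C$ is the sum of all the nontrivial characters, $e^2=\pm y^{q-1}$. A complex line bundle with Chern class $x$, tensored with $W$, has Euler class $\prod_{l=1}^{q-1}(x+ly)=x^{q-1}-y^{q-1}$. After inverting $y$ we therefore find
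\[
\xi=\pm\,e^{m-2N}\prod_{b=1}^r\big(1-x_b^{q-1}y^{1-q}\big)^{-n_b}.
\]
The coefficient of the nonzero class $\prod_bx_b^{(q-1)i_b}$ is a nonzero multiple of $e^{m-2N-2\sum i_b}$. It lies in $H^*(B\Z_q)$, so the exponent is nonnegative.
\end{proof}

\noindent\textit{Proof of Theorem \ref{sharp}.}
Let $n=q^s+1$ with $s\ge1$, and let $i=(n-2)/(q-1)$. Modulo $q$ we have $(1-z)^{-n}=(1-z)^{-1}(1-z^{q^s})^{-1}$. Since $i<q^s$, the coefficient $\binom{n+i-1}{i}$ of $z^i$ is congruent to $1$. Proposition \ref{lower} gives $\mu(\Z_q)\ge 2N+2i$. The bound of Theorem \ref{main}(iii) is $2N+2i+4+\lfloor4/(q-1)\rfloor$, which is at most $8$ larger.

For general $n$, repeatedly subtract the largest possible number of the form $q^s+1$ with $s\ge1$, until the remainder is at most $q$. Each value of $s$ is used at most $q-1$ times, so there are $\ell\le(q-1)\log_qn$ steps. Use these numbers as block sizes in Proposition \ref{lower}, with scalar actions and $i_b=(n_b-2)/(q-1)$. If the remainder is nonzero, use it as one more block with $i_b=0$. Then $N_q=n$ and
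\[
\mu(G)-2N\ge\frac{2(n-q-2\ell)}{q-1}\ge\frac{2n}{q-1}-4-4\log_qn ,
\]
as claimed. \qed

\medskip
Corollary \ref{translations}(a) is also sharp up to an additive constant.

\begin{corollary}
Let $N=2^s+2$ with $s\ge2$, and let $\Z_N$ act on $\C^N$ by translation. Then $3N-4\le\mu(\Z_N)\le 3N+4$.
\end{corollary}

\begin{proof}
The upper bound is Corollary \ref{translations}(a). The signal $\delta_0+\delta_{N/2}$ has stabilizer $\Z_2$, so a neighbourhood of its orbit in $\C^N/\Z_N$ is homeomorphic to $\C^N/\Z_2$. Here $N_2=N/2=2^{s-1}+1$. Theorem \ref{sharp} gives $\mu(\Z_N)\ge\mu(\Z_2)\ge 2N+2(N/2-2)$.
\end{proof}

\end{document}
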